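# How Deep Must a Transformer Be to Learn Optimal Filtering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained on random linear systems can match the Kalman filter on unseen systems, but do worse when the state matrix is upper triangular. We prove that this random benchmark contains a computational obstruction. In state dimension $n$, its Kalman filter has polynomial error, and $O(\log n)$ layers suffice to learn that filter in context. However, a polynomial-size transformer that predicts one output coordinate to within $\exp(n^{1/5})$, with any fixed positive probability, yields circuits of comparable depth for worst-case determinants. Bounded-depth transformers therefore learn these filters if and only if the determinant is in $\mathsf{TC}^0$, which would imply $\mathsf{TC}^0=\mathsf{NC}^1$. The lower bound allows softmax attention, polynomial precision, any polynomial prompt length and any training method. For dense isotropic systems, we show that $O(\log(1/\epsilon))$ layers give relative excess risk $\epsilon$ in every large dimension. This order is optimal under a standard conjecture on parallel computation.

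**Index Terms:** Filtering, in-context learning, circuit complexity

## I. Introduction

Predicting the next output of a linear Gaussian system is solved by the Kalman filter when the model is known. Without the model, a predictor must infer the dynamics from the same trajectory that it forecasts. Balim, Du, Oymak and Ozay [1] train a transformer on many random systems to do this in a single forward pass, and call the result a meta-output-predictor (MOP).

In their experiments, MOP reaches the Kalman error on dense state matrices and has more difficulty on upper-triangular ones. They observe that powers of the triangular matrices overshoot and decay slowly, attribute the difficulty to slow mixing, and suggest longer prompts as a remedy. Their theorem compares the trained model with the best transformer in a given class. It leaves open whether any member of that class is close to the optimal filter. We study that question on their distributions, as the dimension grows.

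**Contributions:** We show that in-context filtering on the triangular distribution is, on average, as hard to parallelize as the determinant is in the worst case. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, bounded-depth transformers incur error $\exp(n^{1/5})$ where the Kalman filter incurs polynomial error. More source systems and polynomially longer prompts do not help, whereas logarithmic depth does. The proof uses the initial overshoot and makes no use of slow decay. We also treat two dense distributions, for which the required depth does not grow with dimension at fixed accuracy.

**Related Work:** A transformer can represent the Kalman filter of a fixed system [2]. For unknown systems, [3] gives logarithmic-depth constructions and a lower bound for one linear-attention layer. Other lower bounds for in-context learning concern linear attention [4] or finite attention windows [5]. The generalization analysis of [1] is extended to selective state-space models in [6].

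Limits on general transformers follow from simulation by threshold circuits [7], [8] or parallel machines [9]. These have been applied to discrete tasks such as automaton simulation [10] and pointer following [9]. Computational lower bounds for statistical prediction use designed hidden Markov models and average-case assumptions [11], [12]. The lower bounds of [13] concern the sample cost of identification. To our knowledge, no earlier result derives hardness of filtering on a natural random ensemble from a worst-case assumption.

Hiding a worst-case computation in a random instance goes back to [14], [15]. Our embedding in a transient differs from those constructions. The reduction for dense systems uses a block version of Gaussian bidiagonalization [16]; block Krylov methods also underlie the query lower bounds of [17]. Our upper bounds use autoregression, as in [18].

## II. Problem Setup

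A system $(A,C)$ is drawn from a distribution and generates

$$x_{t+1}=Ax_t+w_{t+1},\qquad y_t=Cx_t+v_t,\qquad x_0=0. \tag{1}$$

Here $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$, and all noise coordinates are independent standard Gaussians. Up to scaling, this is the equal-variance setting of [1]. A predictor maps $y_{0:t}$ to $\hat y_{t+1}$. The Kalman prediction is $y^\star_{t+1}=\mathbb E[y_{t+1}\mid y_{0:t},A,C]$.

Fix $\rho\in(0,1)$ and $\beta\in(0,1]$, and let $\beta n\le m\le n$. We consider three distributions, each with $A$ independent of $C$.

- $\mathcal D_{\rm tri}$: $A$ is upper triangular with independent entries, uniform on $[-\rho,\rho]$ on the diagonal and on $[-1,1]$ above it. The entries of $C$ are independent and uniform on $[0,1]$.
- $\mathcal D_{\rm pos}$: both matrices have independent entries uniform on $[0,1]$, and $A$ is then rescaled to spectral radius $\rho$.
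- $\mathcal D_{\rm iso}$: $m=n$, $A/\rho$ is Haar orthogonal, and $C$ has independent standard Gaussian entries.

The first two are the benchmarks of [1], where $\rho=0.95$, $n=10$ and $m=5$. We keep the entry ranges and let $n\to\infty$. Constants may depend on $\rho$ and $\beta$.

## III. Theoretical Guarantees

### A. Preliminaries

**Definition 1 (Polynomial Transformer).** A polynomial transformer is a sequence, indexed by $n$, of causal softmax transformers with position encodings, residual connections, feed-forward blocks and optional layer normalization. The depth, width, number of heads, context length and number of bits per number are $n^{O(1)}$. Arithmetic is fixed-point with truncation. Activations are ReLU or are built from the elementary functions, which are evaluated to working precision as in [8]. The weights are arbitrary.

Since the weights are arbitrary, the lower bounds apply to every training method.

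A *circuit* will mean a non-uniform, polynomial-size circuit of threshold gates with unbounded fan-in. Bounded-depth circuits define $\mathsf{TC}^0$. They can perform iterated addition, multiplication, division and sorting [19], and can evaluate exponentials and square roots to polynomial precision [8].

**Lemma 1.** A polynomial transformer with $d$ layers is simulated by circuits of depth $O(d)$. Conversely, a causal predictor computed from the digits of its prompt by circuits of depth $d$ is computed by a polynomial transformer with $O(d)$ layers.

*Proof.* Each layer consists of boundedly many parallel stages of the operations just listed. This is the simulation of [7], [8].

For the converse, multiplication by powers of two and truncation extract the digits of each output. With one-hot position encodings, head $\tau$ attends almost entirely to position $\tau$ and copies its digits to all later tokens. A ReLU block rounds the copies to bits. Feed-forward blocks then evaluate the circuits level by level, using $\mathbf 1\{k\ge1\}=\mathrm{ReLU}(k)-\mathrm{ReLU}(k-1)$ for integers $k$. The position encoding selects the circuit for the current time. ∎

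**Definition 2 (Path Counting).** The problem PATH of size $s$ is to compute

$$\pi(W)=\big[(I-W)^{-1}\big]_{s,1}$$

for a strictly lower-triangular $W\in\{0,\pm1\}^{s\times s}$.

The integer $\pi(W)$ is the signed number of paths from vertex $1$ to vertex $s$. PATH and the integer determinant reduce to each other in bounded depth [20], and repeated squaring solves PATH in depth $O(\log s)$. Composition of permutations reduces to PATH through a layered graph, and it is $\mathsf{NC}^1$-hard already on five points [21].

Our theorems are unconditional. To turn the reductions into impossibility statements, we use one of the following assumptions.

**Assumption 1.** $\mathsf{TC}^0\ne\mathsf{NC}^1$ for non-uniform circuits.

**Assumption 2.** Circuits of depth $o(\log N)$ cannot compose $N$ permutations of $N$ points.

Assumption 2 is a circuit form of the one-versus-two-cycles conjecture used for transformers in [9].

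### B. Performance Guarantees

**Theorem 1.** Fix $p>0$. Suppose that a polynomial transformer with $d(n)$ layers satisfies

$$\mathbb P_{\mathcal D_{\rm tri}}\Big(\big|(\hat y_{t+1}-y_{t+1})_1\big|\le \exp(n^{1/5})\Big)\ge p \tag{2}$$

for all large $n$, at some time $t=t(n)\ge n^{1/5}$ within its context. Then PATH of size $\lfloor n^{1/25}\rfloor$ has circuits of depth $O(d(n))$ that are correct on every input.

The next result shows that (2) is a very weak requirement statistically.

**Theorem 2.** There is an integer $c$ such that the following hold under $\mathcal D_{\rm tri}$.

(a) With probability $1-o(1)$ over the system, the Kalman mean squared prediction error is at most $n^c$ at all times.

(b) For every polynomial horizon $T\ge n^{2c+10}$, some polynomial transformer with $O(\log n)$ layers satisfies

$$\|\hat y_{t+1}-y^\star_{t+1}\|\le 1/n \tag{3}$$

with probability $1-o(1)$, where $t$ is uniform on $\{1,\dots,T\}$. If PATH is in $\mathsf{TC}^0$, boundedly many layers suffice.

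**Corollary 1.** The following are equivalent:

1. A bounded-depth polynomial transformer satisfies the hypothesis of Theorem 1.
2. A bounded-depth polynomial transformer learns the Kalman filter in the sense of Theorem 2(b).
3. The integer determinant is in $\mathsf{TC}^0$.

Under Assumption 1, all three are false. Under Assumption 2, even $o(\log n)$ layers cannot achieve (2), so the depth in Theorem 2 is optimal.

*Proof.* Theorem 1 gives $1\Rightarrow3$, and Theorem 2(b) gives $3\Rightarrow2$. For $2\Rightarrow1$, choose a time by averaging, then apply Theorem 2(a) and Markov's inequality. The last two claims follow because composition of permutations reduces to PATH. ∎

Precision alone does not explain this gap. If the system is built into the weights, its Kalman prediction is a fixed linear function of the prompt, which Definition 1 permits in bounded depth.

### C. Proof of the Main Theorem

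Put

$$\ell=\lceil n^{1/5}\rceil,\qquad s=\lfloor n^{1/25}\rfloor,\qquad \alpha_j^2=3^{-j}\binom n{j+1}.$$

Let $U=[u_1,\dots,u_s]\in\mathbb R^{n\times s}$ have independent uniform signs. We first show that the transients started from these vectors remain nearly orthogonal as they grow.

**Lemma 2.** With probability $1-o(1)$, all singular values of

$$X=\big[\,U/\alpha_0,\ AU/\alpha_1,\ \dots,\ A^\ell U/\alpha_\ell\,\big]$$

lie in $[1/2,2]$.

*Proof.* Write $A=N+\Delta$, where $\Delta$ is the diagonal part, and let $h=\ell+1$. Define $\tilde X$ like $X$, with $N$ in place of $A$.

Coordinate $i_0$ of $N^ju_a$ is the sum, over $i_0<\dots<i_j$, of

$$N_{i_0i_1}\cdots N_{i_{j-1}i_j}\,u_a(i_j).$$

Regard the last factor as an edge into an extra terminal vertex $a$, and call this a path of type $(j,a)$. Such paths correspond to subsets of $\{1,\dots,n\}$ of size $j+1$. Distinct paths give orthogonal monomials. Hence $G=\langle N^ju_a,N^{j'}u_b\rangle$ has mean $\alpha_j^2$ if $(j,a)=(j',b)$, and mean zero otherwise.

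Expand $\mathbb EG^2$ over paths $P_1,P_3$ of type $(j,a)$ and $P_2,P_4$ of type $(j',b)$. Here $P_1,P_2$ share their starting vertex, as do $P_3,P_4$. A term vanishes unless every edge has even multiplicity. In that case,

$$Q=\tfrac12(P_1+P_2+P_3+P_4)-P_1$$

is a nonnegative integer unit flow in an acyclic graph. It is therefore a path of type $(j',b)$, starting where $P_3$ starts.

Let $r$ be the number of nonterminal vertices shared by $P_1$ and $Q$. The other three paths lie in $P_1\cup Q$ and can branch only at those vertices. Given $(P_1,Q)$, there are thus at most $8^r$ choices for them. At most $r$ edges occur four times, and the uniform law has kurtosis $9/5$. Each term is consequently at most $2^r3^{-j-j'}$.

If $r=0$, then $P_2=P_1$ and $P_3=P_4=Q$, and these terms sum to at most $(\mathbb EG)^2$. It follows that

$$\operatorname{Var}G\le\alpha_j^2\alpha_{j'}^2\,\mathbb E\big[16^r\mathbf 1\{r\ge1\}\big],$$

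where $r$ is now the intersection size of independent uniform subsets of sizes $j+1$ and $j'+1$. Since

$$\mathbb E\,16^r=\sum_{q\ge0}15^q\,\mathbb E\binom rq\le \exp(15h^2/n),$$

the expectation in the variance bound is $O(h^2/n)$. Summing over entries gives

$$\mathbb E\|\tilde X^\top\tilde X-I\|_F^2=O(s^2h^4/n)=o(1).$$

It remains to restore the diagonal. The expansion of $(N+\Delta)^j$ contains $\binom jq$ words with $q$ factors $\Delta$. Conditioning on $\Delta$ and using orthogonality shows that each such word, applied to $u_a$, has $L^2$ norm at most $\alpha_{j-q}$. Also $\alpha_{i-1}/\alpha_i\le\kappa:=\sqrt{6h/n}$ for $1\le i\le\ell$. Each column of $X-\tilde X$ therefore has $L^2$ norm at most $(1+\kappa)^h-1=O(h\kappa)$. Thus $\mathbb E\|X-\tilde X\|_F^2=O(sh^4/n)=o(1)$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* Fix an input $W$. We (i) construct a trajectory whose prompt is affine in $W$ and whose next output contains $\pi(W)$, (ii) show that it has nearly the law prescribed by $\mathcal D_{\rm tri}$, and (iii) recover $\pi(W)$ from the prediction.

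**Step (i): Construct the trajectory.**

Draw $(A,C^\circ)\sim\mathcal D_{\rm tri}$ and, independently, $U$ and noise sequences $w^\circ,v$. Let $x^\circ$ be the resulting state trajectory. None of these depends on $W$. We work on the event of Lemma 2; its complement contributes $o(1)$ to each probability below.

Set $\delta=n^{-3}$ and $B_{ab}=\delta^{a-b}W_{ab}$. Let $B'$ be $B$ with its last row set to zero, and let $z=(I-B)^{-1}e_1$. Then $\|B\|,\|B'\|\le2\delta$ and $\|z\|\le2$. Moreover,

$$(I-B)z=e_1,\qquad (I-B')z=e_1+\delta^{s-1}\pi(W)e_s. \tag{4}$$

With $X^+$ the pseudoinverse, define

$$Z=X\operatorname{diag}(B,\dots,B,B')X^+,\qquad C=C^\circ(I-Z).$$

The matrix $Z$ is nilpotent, is linear in $W$, and has norm at most $8\delta$. Since $X^+X=I$, equation (4) gives

$$(I-Z)A^jUz=\begin{cases}A^ju_1,&j<\ell,\\ A^\ell u_1+\delta^{s-1}\pi(W)A^\ell u_s,&j=\ell.\end{cases} \tag{5}$$

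Choose $\eta\in\{\pm1/n\}$ so that

$$g:=\eta\,\delta^{s-1}(C^\circ A^\ell u_s)_1\ge0.$$

Let $t_0=t+1-\ell\ge1$. Run the system $(A,C)$ with noise $w^\circ,v$, except that $\eta Uz$ is added to $w^\circ_{t_0}$. Its state at time $\tau\ge t_0$ is $x^\circ_\tau+\eta A^{\tau-t_0}Uz$. Define

$$\bar y_\tau(W)=C^\circ(I-Z)x^\circ_\tau+v_\tau+\eta\,C^\circ A^{\tau-t_0}u_1,$$

omitting the last term when $\tau<t_0$. By (5), the outputs satisfy

$$y_\tau=\bar y_\tau(W)\quad(\tau\le t),\qquad (y_{t+1})_1=(\bar y_{t+1}(W))_1+g\,\pi(W). \tag{6}$$

Each $\bar y_\tau$ is affine in $W$. The hard vector $z$ is part of the hidden state, but it is never needed to write down the prompt.

**Step (ii): Compare with the true law.**

Given $(A,U,C^\circ)$, the Gaussian noise is shifted by a vector of norm $O(n^{-1/2})$. Removing this shift changes the joint law by $O(n^{-1/2})$ in total variation.

Now condition only on $(A,U)$, which fixes $Z$. Since $\det(I-Z)=1$, the matrix $C$ is uniform on a set of volume one. Its total variation distance from the law of $C^\circ$ equals the probability that it leaves $[0,1]^{m\times n}$. Each entry moves by at most $\sqrt n\|Z\|$, so this probability is at most

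$$2mn\sqrt n\,\|Z\|=O(n^{-1/2}).$$

Thus, uniformly in $W$, the law of $(A,C,y_{0:t+1})$ is within $o(1)$ of its law under $\mathcal D_{\rm tri}$.

**Step (iii): Recover the answer.**

Let $H=\exp(n^{1/5})$. Some coordinate of $A^\ell u_s/\alpha_\ell$ has magnitude at least $1/(2\sqrt n)$. The inner product of this vector with the first row of $C^\circ$ therefore has density at most $2\sqrt n$. Its magnitude exceeds $1/n$ with probability $1-o(1)$. For large $n$ we have $\alpha_\ell\ge n^{\ell/3}$, and hence, with probability $1-o(1)$,

$$g\ge n^{\ell/3-3s}\ge4H.$$

Run the transformer on $\bar y_{0:t}(W)$, and write $e=(\hat y_{t+1}-y_{t+1})_1$. By (6),

$$S:=\frac{(\hat y_{t+1}-\bar y_{t+1}(W))_1}{g}=\pi(W)+\frac eg. \tag{7}$$

Let $q=\mathbb P_{\mathcal D_{\rm tri}}(e<-H)$, which does not depend on $W$. Step (ii) and (2) yield

$$\mathbb P\big(S<\pi(W)-\tfrac14\big)\le q+o(1),\qquad \mathbb P\big(S\le\pi(W)+\tfrac14\big)\ge q+p-o(1).$$

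Take $n$ independent copies of $S$. By Hoeffding's inequality, their empirical $(q+p/2)$-quantile is within $1/4$ of $\pi(W)$, except with probability $e^{-\Omega(n)}$. There are at most $3^{s^2}=e^{o(n)}$ inputs, so one choice of all the random draws works for every $W$. Fix this choice.

The resulting circuit evaluates fixed affine maps, runs $n$ copies of the transformer in parallel, computes (7), sorts and rounds. Its depth is $O(d(n))$ by Lemma 1.

Polynomially many digits of the fixed coefficients suffice. Their magnitudes are at most $2^{n^{O(1)}}$ with probability $1-o(1)$. Each prompt coordinate contains an independent standard Gaussian summand, so with enough extra digits its truncation is unchanged with probability $1-o(1)$. Both events can be included before the draws are fixed, and (7) is needed only to accuracy $1/10$. ∎

The reduction never changes $A$, so Theorem 1 holds even if the transformer is told $A$. It also holds when the diagonal of $A$ is zero, although the state then forgets its past exactly after $n$ steps.

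**Remark 1.** For polynomial predictors, no complexity assumption is needed. Let $W$ be a single path with $s-1$ signed edges, so that $\pi(W)$ is their parity. If the predictor has degree $D\ge1$ in the prompt, then $S$ has degree at most $D$ in the signs. By (2) and (7), for some choice of the draws its sign agrees with parity on a fraction $1/2+p/2-o(1)$ of inputs. Such agreement is at most $1/2+O(D/\sqrt s)$ [22], so $D=\Omega(n^{1/50})$. Linear-attention transformers with bounded-degree activations therefore need $\Omega(\log n)$ layers, at any width and in exact arithmetic.

### D. Proof of the Matching Upper Bound

*Proof of Theorem 2.* We (i) prove quantitative observability, (ii) bound the memory needed for prediction, and (iii) learn that predictor by ridge regression.

**Step (i): Observability.**

With probability $1-o(1)$, the eigenvalues of $A$ are $n^{-3}$-separated. Fix such an $A$, and note that $\|A\|,\|C\|\le n$. Put

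$$r=\lceil2/\beta\rceil,\qquad c_1=20r/\beta,\qquad \theta=n^{-c_1-6},\qquad K(x)=[x,Ax,\dots,A^{r-1}x].$$

We show that, with probability $1-o(1)$, every unit vector $x$ satisfies $\|CK(x)\|_F\ge n^{-O(1)}$. As in [23], we treat generic and structured vectors separately.

For a fixed $n\times q$ matrix $K$ with $\sigma_{\min}(K)\ge\sigma$,

$$\mathbb P(\|CK\|_F\le a)\le(2a\sqrt n/\sigma)^{qm}. \tag{8}$$

Indeed, Cauchy–Binet gives a $q\times q$ minor of magnitude at least $(\sigma/\sqrt n)^q$. Each of the independent rows of $CK$ thus has density at most $(\sqrt n/\sigma)^q$.

First consider unit vectors with $\sigma_{\min}(K(x))\ge\theta$. Let $a=\theta^2n^{-r-3}$ and take a net of this set with mesh $an^{-r-1}$. Since $rm\ge2n$, the probability that some net point has $\|CK(x)\|_F\le2a$ is at most

$$(3n^{r+1}/a)^n(4a\sqrt n/\theta)^{2n}=(48/n)^n.$$

The map $x\mapsto CK(x)$ is $n^{r+1}$-Lipschitz. Outside this event, $\|CK(x)\|_F\ge a$ on the whole set.

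Every other unit vector satisfies $\|f(A)x\|\le2\theta$ for some polynomial $f$ of degree less than $r$ with unit coefficient vector. We can take $f$ from a fixed net with mesh $\theta n^{-r}$, which has polynomial size.

All but at most $r$ eigenvalues $\lambda$ are at distance at least $n^{-3}/2$ from every root $\zeta$ of $f$. For these, $|\lambda-\zeta|\ge(1+|\zeta|)/(6n^3)$. The magnitude of the leading coefficient times $\prod_\zeta(1+|\zeta|)$ is at least one, so $|f(\lambda)|\ge n^{-4r}$.

Delete the exceptional rows and columns from the triangular matrix $f(A)$. The remainder has determinant of magnitude at least $n^{-4rn}$ and norm at most $n^r$. It therefore has at most $5rn/c_1\le m/4$ singular values below $n^{-c_1}$. By interlacing, $f(A)$ has at most $m/2$ such values. Their right singular vectors span a space $E_f$, and $\operatorname{dist}(x,E_f)\le2n^{-6}$.

Apply (8), with $q=1$, to an $n^{-5}$-net of the unit sphere of $E_f$. Except with probability

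$$(3n^5)^{m/2}(4n^{-7/2})^m\le(7/n)^m,$$

we have $\|Cu\|\ge n^{-4}\|u\|$ on $E_f$. A union bound over $f$ gives $\|Cx\|\ge n^{-4}/2$ for all the remaining vectors.

The $r$-step observability matrix thus has a left inverse of polynomial norm. The last $r$ outputs determine $x_{t-r+1}$, and hence $y_{t+1}$, with polynomial mean squared error. For $t<r$, predicting zero has polynomial error. The Kalman filter does at least as well, which proves (a). Fix a system satisfying (a) for the rest of the proof.

**Step (ii): Finite memory.**

Conjugating $A$ by $\operatorname{diag}(\nu^i)$ with $\nu=(1-\rho)/4$ gives $\|A^j\|\le\nu^{-n}((1+\rho)/2)^j$. The stationary state covariance $\Gamma$ therefore has norm $e^{O(n)}$.

Let $\Lambda_j=\operatorname{Cov}(y_{j+1}\mid y_{1:j})$ for (1), and let $\Lambda'_j$ be the same quantity for the stationary process. In that process, $\Lambda_j$ is obtained by also conditioning on $x_0$. Hence $\Lambda_j\preceq\Lambda'_j$, the first sequence increases, and the second decreases. The information argument of [11] gives

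$$\sum_{j=0}^L\log\det(\Lambda_j^{-1}\Lambda'_j)=2I(x_0;y_{1:L+1})\le2I(x_0;x_1)=\log\det\Gamma=O(n^2).$$

The last summand is the smallest, so $\Lambda'_L\preceq e^{O(n^2/L)}\Lambda_L$. With $L=n^{c+5}$,

$$\operatorname{tr}\Lambda'_L\le\operatorname{tr}\Lambda_L+O(n^{-3}). \tag{9}$$

Let $\phi_t$ stack $y_t,\dots,y_{t-L+1}$, with zeros at nonpositive times. Let $F$ be the optimal stationary coefficient matrix for these lags. Then

$$\mathbb E\|y_{t+1}-F\phi_t\|^2\le\operatorname{tr}\Lambda'_L,\qquad \|F\|_F^2\le\operatorname{tr}\Lambda'_L. \tag{10}$$

The first bound holds because zero initialization removes independent noise terms from the stationary residual. The second holds because past measurement noise contributes $\|F\|_F^2$ to that residual.

**Step (iii): Ridge regression.**

With sums starting at $\tau=1$, define

$$V_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top,\qquad \hat y_{t+1}=\sum_{\tau<t}y_{\tau+1}\phi_\tau^\top V_t^{-1}\phi_t,\qquad \gamma_t=\frac1{1+\phi_t^\top V_t^{-1}\phi_t}.$$

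The recursive least-squares identity [24] states that

$$\sum_{t=1}^T\gamma_t\|y_{t+1}-\hat y_{t+1}\|^2=\min_{F'}\Big\{\|F'\|_F^2+\sum_{t=1}^T\|y_{t+1}-F'\phi_t\|^2\Big\}.$$

By (10), its expectation is at most $(T+1)\operatorname{tr}\Lambda'_L$. The innovation is independent of the past, so the $t$th term on the left has expectation

$$\mathbb E[\gamma_t]\operatorname{tr}\Lambda_t+\mathbb E\big[\gamma_t\|\hat y_{t+1}-y^\star_{t+1}\|^2\big].$$

Furthermore,

$$\sum_{t=1}^T\mathbb E(1-\gamma_t)\le\mathbb E\log\det V_{T+1}=O(n^2L). \tag{11}$$

Using (9), (11), $T\ge L^2$ and $\Lambda_t\succeq\Lambda_L$ for $t\ge L$, we obtain

$$\frac1T\sum_{t=1}^T\mathbb E\big[\gamma_t\|\hat y_{t+1}-y^\star_{t+1}\|^2\big]=O\big(n^{-3}+n^{c+2}L/T\big)=O(n^{-3}).$$

At a uniform time, (11) gives $\gamma_t\ge1/2$ with probability $1-o(1)$. Markov's inequality then proves (3), with $1/(2n)$ in place of $1/n$.

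All outputs are at most $e^{O(n)}$ with probability $1-o(1)$. Since $V_t\succeq I$, truncating them to polynomially many digits changes the prediction negligibly. By Cramer's rule, the prediction is then computed by one parallel round of integer determinants and bounded-depth arithmetic. Lemma 1 gives both depth claims. ∎

## IV. Systems that are easier to learn in-context

We now turn to dense systems. The dense benchmark of [1] asymptotically requires no adaptation.

**Proposition 1.** Let $P_m=\mathbf 1\mathbf 1^\top/m$. With probability $1-o(1)$ under $\mathcal D_{\rm pos}$, the fixed predictor $\hat y_{t+1}=\rho P_my_t$ has mean squared error at most $1+O(1/n)$ times that of the Kalman filter, at all times.

*Proof.* With probability $1-o(1)$, the centered versions of both uniform matrices have norm $O(\sqrt n)$. The unscaled state matrix then has Perron root $n/2+O(\sqrt n)$. Thus $A=\rho P_n+E$ with $\|E\|=O(n^{-1/2})$, and the state covariance is bounded. If $\tilde C$ is the centered version of $C$, then

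$$CA-\rho P_mC=CE+\rho\tilde CP_n-\rho P_m\tilde C$$

has squared Frobenius norm $O(n)$. Hence $\mathbb E\|\hat y_{t+1}-CAx_t\|^2=O(n)$. The fresh noise contributes $\|C\|_F^2+m=\Omega(n^2)$ to the error of every predictor. ∎

The distribution $\mathcal D_{\rm iso}$ has no shared dominant mode. It also has no overshoot, and its outputs have polynomial size. Here the required depth is set by the accuracy. Say that a predictor is *$\epsilon$-optimal at time $t$* if its mean squared error, averaged over the system, is at most $1+\epsilon$ times that of the Kalman filter.

**Theorem 3.** There are constants $c_2,c_3>0$ such that the following hold under $\mathcal D_{\rm iso}$, for large $n$ and $n^{-1/4}\le\epsilon\le1/2$.

(a) A polynomial transformer with $O(\log(1/\epsilon))$ layers is $\epsilon$-optimal at every time $t\ge n^{c_2}$ in a given polynomial horizon.

(b) If a polynomial transformer with $d$ layers is $\epsilon$-optimal at some time $t\ge1$, then circuits of depth $O(d)$ compose any $\lfloor c_3/\epsilon\rfloor$ permutations of $\lfloor n^{1/4}\rfloor$ points.

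Composing in a tree extends (b) to longer products. Under Assumption 1, bounded depth therefore cannot achieve $\epsilon=n^{-a}$ for any fixed $a>0$. Under Assumption 2, depth $o(\log(1/\epsilon))$ is insufficient along any sequence $\epsilon\to0$ in the stated range.

*Proof.* We compare predictors with $CAx_t$, which has mean squared prediction error $n^2+n$.

**Step (i): A regularized inverse.**

For $1\le\lambda\le n$, let $R=(C^\top C+\lambda I)^{-1}$ and $K=CARC^\top$. Then

$$Ky_t-CAx_t=CA(-\lambda Rx_t+RC^\top v_t).$$

Conditional on the system, the expected squared norm of this vector plus $\lambda\|K\|_F^2$ is $O(\|C\|^2\lambda\operatorname{tr}R)$.

Delete $q$ columns of $C$. Interlacing and the mean of an inverse Wishart matrix give

$$\mathbb E[\lambda\operatorname{tr}R]\le q+\lambda(n-q)/(q-1).$$

Take $q=\lceil\sqrt{\lambda n}/2\rceil$. Since $\lambda\operatorname{tr}R\le n$ and $\|C\|$ has Gaussian tails above $2\sqrt n$,

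$$\mathbb E\big[\|Ky_t-CAx_t\|^2+\lambda\|K\|_F^2\big]=O(n^{3/2}\lambda^{1/2}). \tag{12}$$

This also holds for the stationary process. With $\lambda=1$, it shows that the Kalman error is $n^2+O(n^{3/2})$.

**Step (ii): Prove (a).**

Let $\lambda=\epsilon^2n$, and let $\Sigma_0,\Sigma_1$ be the stationary output covariances at lags zero and one. The gain $\Sigma_1(\Sigma_0+\lambda I)^{-1}$ minimizes the stationary objective in (12). Its excess error is therefore $O(\epsilon n^2)$, and zero initialization only decreases it.

Correlations decay like $\rho^j$. For large enough $c_2$, Chebyshev's inequality puts the sample covariances $\hat\Sigma_i$ within $n^{-10}$ of $\Sigma_i$, except with probability $n^{-10}$. We include $\|C\|>3\sqrt n$ in this exceptional event. Outside it, $\hat\Sigma_0+\lambda I$ has spectrum in $[\lambda,\kappa n]$ for a constant $\kappa$. With $M=I-(\hat\Sigma_0+\lambda I)/(\kappa n)$,

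$$\frac1{\kappa n}\prod_{i=0}^{j-1}\big(I+M^{2^i}\big)=(\hat\Sigma_0+\lambda I)^{-1}\big(I-M^{2^j}\big).$$

Some $j=O(\log(1/\epsilon))$ gives $\|M^{2^j}\|\le\epsilon^3$. Thus $O(j)$ matrix products compute the gain to operator-norm error $O(\epsilon)$. Clipping each predicted coordinate to $[-n,n]$ makes the exceptional event negligible. Rescaling $\epsilon$ by a constant and applying Lemma 1 proves (a).

**Step (iii): Extract an inverse from a predictor.**

By Step (i), an $\epsilon$-optimal predictor satisfies $\mathbb E\|\hat y_{t+1}-CAx_t\|^2=O(\epsilon n^2)$. This remains true after clipping as above. Put

$$\hat K=\mathbb E[\hat y_{t+1}v_t^\top\mid A,C].$$

Given the system, $w_t-C^\top v_t$ is independent of $Cw_t+v_t$ and of earlier noise, hence of the prompt. Thus $\mathbb E[\hat y_{t+1}w_t^\top\mid A,C]=\hat KC$. Bessel's inequality for the coordinates of $w_t$ gives

$$\mathbb E\|\hat KC-CA\|_F^2=O(\epsilon n^2).$$

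Define

$$J(C)=\frac1{\rho^2n}\,\mathbb E\big[A^\top C^\top\hat y_{t+1}v_t^\top\mid C\big].$$

Haar invariance gives $\mathbb E[A^\top C^\top CA\mid C]=\rho^2\|C\|_F^2I/n$, so

$$J(C)C-\frac{\|C\|_F^2}{n^2}I=\frac1{\rho^2n}\,\mathbb E\big[A^\top C^\top(\hat KC-CA)\mid C\big].$$

Jensen's and Markov's inequalities, with concentration of $\|C\|$ and $\|C\|_F$, show that with probability at least $0.95$,

$$\|J(C)C-I\|_F^2=O(\epsilon n). \tag{13}$$

Given $C$, averaging polynomially many simulated trajectories estimates $J(C)$ to error $n^{-2}$, with probability $1-o(1)$. The matrices $A$, the states and the noises in these simulations do not depend on $C$, and can be drawn in advance. The estimate therefore has circuit depth $O(d)$. Finite precision is handled as in Theorem 1.

**Step (iv): Embed the permutations in $C$.**

Let $b=\lfloor n^{1/4}\rfloor$ and $k=\lfloor c_3/\epsilon\rfloor$, where $c_3\le1$; we may assume $k\ge1$. Let $\Pi_1,\dots,\Pi_k$ be $b\times b$ permutation matrices. Draw a Gaussian $C$ and an independent uniform orthonormal frame $V_1\in\mathbb R^{n\times b}$. For $j\le k+1$, take successive polar decompositions

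$$\Big(I-\sum_{i<j}U_iU_i^\top\Big)CV_j=U_jD_j,\qquad \Big(I-\sum_{i\le j}V_iV_i^\top\Big)C^\top U_j=V_{j+1}E_j.$$

This exposes $C$ in the successive pieces $U_1D_1V_1^\top,\ U_1E_1V_2^\top,\ U_2D_2V_2^\top,\dots$, followed by a remainder. Given its predecessors, each piece is a standard Gaussian map between two subspaces. These subspaces depend only on $V_1$ and on the row and column spaces already exposed. Gaussian singular-value bounds give

$$D_j,E_j=\sqrt n\,\big(I+O(n^{-1/3})\big)$$

simultaneously for all $j$, with probability $1-o(1)$.

For $j\le k$, replace $U_jE_jV_{j+1}^\top$ by $U_j\Pi_j^\top E_jV_{j+1}^\top$, and call the resulting matrix $C_\Pi$. Each replacement applies an orthogonal map determined by earlier pieces. It preserves the conditional Gaussian law of the piece and its row and column spaces. Hence $(C_\Pi,V_1)$ has exactly the law of $(C,V_1)$. Moreover, $C_\Pi$ is affine in the permutations.

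For a standard basis vector $e\in\mathbb R^b$, put $u=J(C_\Pi)^\top V_1e$ and $\xi=C_\Pi^\top u-V_1e$. The vector $V_1e$ is uniform on the sphere and independent of $C_\Pi$. By (13), $\|\xi\|^2=O(\epsilon)$ with probability at least $0.9$. Writing $u^{(j)}=U_j^\top u$, we have

$$D_1u^{(1)}=e+V_1^\top\xi,\qquad D_{j+1}u^{(j+1)}=-E_j\Pi_ju^{(j)}+V_{j+1}^\top\xi.$$

Iteration and Cauchy–Schwarz give

$$\big\|\sqrt n\,u^{(k+1)}-(-1)^k\Pi_k\cdots\Pi_1e\big\|=O\big(\sqrt{k\epsilon}+kn^{-1/3}\big).$$

For small enough $c_3$, this is below $1/4$. Using the estimate of $J$ from Step (iii) and rounding recovers $\Pi_k\cdots\Pi_1e$ with probability at least $0.8$, for every input. Take a majority over polynomially many copies and fix the random draws by a union bound. Doing this for each $e$ proves (b). ∎

## V. Conclusion

On the triangular benchmark of [1], polynomially long prompts contain enough information to match the Kalman filter. Using that information, even very inaccurately, requires as much depth as computing determinants. On the dense benchmark of [1], a fixed linear map is asymptotically optimal. Dense isotropic systems lie between these cases, with depth governed by the requested accuracy.

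These results are asymptotic and give no numerical bound at $n=10$. The impossibility statements for softmax transformers are conditional, and by Corollary 1 removing the condition on the triangular benchmark would prove that the determinant is outside $\mathsf{TC}^0$. It remains open whether gradient training finds the logarithmic-depth predictors, and whether the error $\exp(n^{1/5})$ can be raised to $\exp(\Omega(n))$.
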